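# PARTIAL REGULARITY OF LAGRANGIAN-DUAL FUNCTIONS AND THEIR MOREAU–YOSIDA REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much piecewise smoothness the Lagrangian-dual function φ of a convex program and its Moreau–Yosida regularization η retain when no curvature, linear independence, or strict complementarity condition is imposed. Suppose that the data are $C^\infty$, Slater's condition holds, and the solution set is nonempty and bounded. We prove that η is $C^\infty$ on a dense open set. Outside a set of Hausdorff codimension at least one, it has Taylor expansions of all orders and consists of countably many $C^\infty$ pieces. The same holds for φ and for the optimal value function in the interiors of their domains. If the data are only $C^k$, with $n$ variables, $m$ relaxed constraints, and $k>n-m$, then η is $C^{k-(n-m)}$ on a dense open set. Conversely, every closed nowhere dense set is the singular set of η for some such $C^\infty$ program, and for $C^2$ data the gradient of η can be nowhere semismooth.

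**Key words.** Lagrangian dual, Moreau–Yosida regularization, piecewise $C^k$ functions, partial regularity, Sard's theorem

**AMS subject classifications.** 90C25, 90C31, 52A41, 58C25

## 1. Introduction.

This paper concerns the convex program

$$\min\{f(x)\mid Ax=a,\ x\in\mathcal F\},\qquad \mathcal F:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i=1,\dots,\theta\}. \tag{1}$$

Here $f,f_1,\dots,f_\theta$ are convex functions of class $C^k$ on $\mathbb R^n$, $2\le k\le\infty$, and $A\in\mathbb R^{m\times n}$ has rank $m$, with $0<m<n$. Relaxing the equations gives the Lagrangian-dual function

$$\varphi(v)=\sup\{-f(x)+v^T(Ax-a)\mid x\in\mathcal F\}. \tag{2}$$

For a symmetric positive definite matrix $M$, its Moreau–Yosida regularization is

$$\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}. \tag{3}$$

The gradient $g=\nabla\eta$ is Lipschitz continuous. The convergence theory of Newton-type methods for minimizing η asks for more, usually the semismoothness of $g$ [8, 14].

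Building on work of Mifflin, Qi, and Sun [12], Meng, Zhao, Goh, and de Souza [11] proved that φ is piecewise $C^2$ and $g$ is piecewise $C^1$ for several classes of programs. Apart from linear programs, their results require positive definite Hessians and linearly independent active gradients. They showed that φ need not be piecewise $C^2$ otherwise, and they noted that the smoothness of φ and $g$ for general convex data was not understood.

This suggests the following question. *Does a general smooth convex program have smooth pieces at all, and how much of the dual space do they fill?*

We answer it under Slater's condition and the assumption that (1) has a nonempty bounded solution set. For $C^\infty$ data, countably many $C^\infty$ pieces of η cover $\mathbb R^m$ up to a set of Hausdorff dimension at most $m-1$, and η is $C^\infty$ on a dense open set. Define the *singular set* of η as the complement of the largest open set on which η is $C^\infty$. We show that the singular sets of these programs are exactly the closed nowhere dense subsets of $\mathbb R^m$. For $C^k$ data with $k>n-m$, at most $n-m$ derivatives are lost on a dense open set. Some loss can occur: we construct a $C^2$ program in three variables for which $g$ is semismooth at no point.

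There are two standard routes to statements of this kind. The first applies the implicit function theorem under linear independence, strict complementarity, and second-order sufficiency [7]. Spingarn and Rockafellar [16] showed that these conditions hold for almost every perturbation if the objective may be tilted in all directions and all constraints may be shifted. In (2) only $m$ parameters are available, and the conditions can fail for every $v$, as they do for $f(x)=x_1^2+x_2^4$ and $Ax=x_1$. The second route is stratification, which applies to semialgebraic or tame data and also yields semismoothness [4]. It is not available for general $C^\infty$ functions. Without either kind of hypothesis, Alexandrov's theorem gives second-order expansions almost everywhere, but neither higher orders nor an open set of smoothness.

The closest related work is in convex geometry. Kiselman [9] showed that the shadow of a $C^\infty$ convex body need not have a $C^2$ boundary. Boman [5] showed that the sum of two plane $C^\infty$ convex bodies need not be $C^5$; see also [3]. Ancona [2] studied the $C^{1,1}$ regularity and the second derivatives of marginal functions, and Yomdin [18] used critical values to study maxima of smooth families. To our knowledge, smoothness on a dense open set has not been established in the generality considered here. Our result implies it for shadows and Minkowski sums of $C^\infty$ convex bodies in every dimension.

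The proof does not attempt to show that the solutions depend smoothly on $v$. We first show that, outside a small set of parameters, every solution of a smooth system of equations extends to a polynomial that solves the system to high order. The argument adapts Morse's induction on the order of vanishing [13] and the rough composition device of Kneser and Glaeser; see [1]. For the Karush–Kuhn–Tucker (KKT) system, these polynomials may be far from the true solutions at nearby parameters. By convexity, however, they give the optimal *value* to the same order.

Section 2 fixes the assumptions and recalls the tools. Section 3 constructs the polynomial solutions. Section 4 proves the main result, Proposition 3, and draws consequences. Section 5 determines the possible singular sets and examines the hypotheses. Section 6 contains closing remarks.

## 2. Preliminaries.

We use two assumptions on (1).

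*Assumption* 1. There is $x^\circ\in\mathcal F$ with $f_i(x^\circ)<0$ for every $f_i$ that is not affine.

*Assumption* 2. The solution set of (1) is nonempty and bounded.

Let
$$f_{\rm val}(b):=\inf\{f(x)\mid Ax-a=b,\ x\in\mathcal F\}.$$
Under Assumption 2, each nonempty set of the form

$$\{x\in\mathcal F: f(x)\le R,\ \|Ax\|\le R\} \tag{4}$$

has the same recession cone as the solution set, so it is compact [15, section 8]. Hence $f_{\rm val}$ is closed, proper, and convex, and the infimum is attained whenever it is finite. We have $\varphi=f_{\rm val}^*$ and $\eta^*=f_{\rm val}+\frac12\|\cdot\|^2_{M^{-1}}$; compare [11, section 4.2]. It follows that

$$-\eta(v)=\min_{x\in\mathcal F}\Big\{f(x)-v^T(Ax-a)+\tfrac12\|Ax-a\|_{M^{-1}}^2\Big\}, \tag{5}$$

$$b=g(v)\iff v-M^{-1}b\in\partial f_{\rm val}(b). \tag{6}$$

The minimizer in (3) is $p(v)=v-M^{-1}g(v)$, and $v\mapsto(p(v),g(v))$ is a bijection onto the graph of $\partial\varphi$.

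We need only one consequence of semismoothness [14]. If $g$ is semismooth at $\bar v$, then it is directionally differentiable there, and

$$g(v)-g(\bar v)-\nabla g(v)(v-\bar v)=o(\|v-\bar v\|) \tag{7}$$

as $v\to\bar v$ through points of differentiability.

An estimate $o(\|u-u_0\|^l)$ is called *uniform* if, for each $\epsilon>0$, the bound $\epsilon\|u-u_0\|^l$ holds on a ball about $u_0$ whose radius is independent of $u_0$ and of any other parameters involved.

DEFINITION 1. *Let $V$ be a function on an open set $U\subseteq\mathbb R^m$, and let $r\in\{1,2,\dots,\infty\}$. A compact set $D\subset U$ is a $C^r$ piece of $V$ if there is $W\in C^r(\mathbb R^m)$ such that, for every integer $l\le r$,*
$$V(u)-W(u)=o(\|u-u_0\|^l)\quad\text{uniformly in }u_0\in D.$$
*We call $V$ countably piecewise $C^r$ outside $E$ if countably many $C^r$ pieces cover $U\setminus E$.*

In contrast to [11, Definition 1], we allow countably many pieces and an exceptional set. On the other hand, we require $V$ to have a full Taylor expansion at every point of a piece.

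DEFINITION 2. *Let $m-1\le\kappa\le m$. A set $E\subset\mathbb R^m$ is κ-thin if it is a countable union of compact sets and its Hausdorff measure $\mathcal H^{\kappa'}(E)$ is zero whenever $\kappa'\ge\kappa$ and $\kappa'>m-1$.*

*Remark* 1. A κ-thin set has Hausdorff dimension at most κ and is a countable union of compact Lebesgue null sets. Suppose that $V$ is countably piecewise $C^r$ outside such a set. By Baire's theorem, every ball in $U$ meets the interior of some piece. Hence $V$ is $C^r$ on a dense open subset of $U$.

We use the following form of Sard's theorem [6, Theorem 3.4.3].

PROPOSITION 1. *Let Φ be a $C^q$ mapping, $1\le q<\infty$, from an open subset of $\mathbb R^N$ to $\mathbb R^m$, and let $0\le\nu<N$ be an integer. Then the image of $\{\operatorname{rank}D\Phi\le\nu\}$ has $\mathcal H^{\nu+(N-\nu)/q}$ measure zero.*

The next lemma is a standard consequence of Whitney's extension theorem.

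LEMMA 1. *Let $D\subset U$ be compact. Suppose that for each integer $l\le r$ there are polynomials $P^l_{u_0}$ of degree at most $l$ with $V(u)-P^l_{u_0}(u)=o(\|u-u_0\|^l)$ uniformly in $u_0\in D$. Then $D$ is a $C^r$ piece of $V$.*

*Proof.* The polynomials are unique, hence compatible for different $l$. Let $u_0,u_1\in D$ and $t=\|u_0-u_1\|$. On the ball of radius $t$ about $u_0$, we have $P^l_{u_0}-P^l_{u_1}=o(t^l)$. Rescaling this ball and using the equivalence of norms on polynomials of degree at most $l$, we obtain, uniformly,
$$\partial^\alpha(P^l_{u_0}-P^l_{u_1})(u_0)=o(t^{l-|\alpha|}),\qquad|\alpha|\le l.$$
These are Whitney's conditions. By [17], which includes $r=\infty$, some $W\in C^r(\mathbb R^m)$ has these Taylor polynomials on $D$. ∎

*Remark* 2. Let Φ be $C^l$ near a compact set $K$. Let $u_0$ range over a bounded set, and let ξ range over polynomial mappings of bounded degree and bounded coefficients with $\xi(u_0)\in K$. The $l$th derivatives of the functions $\Phi\circ\xi$ are then equicontinuous near $u_0$. Their Taylor remainders of order $l$ are therefore uniformly $o(\|u-u_0\|^l)$.

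## 3. Polynomial solutions of degenerate equations.

In this section, $F(u,z)$ is a $C^s$ mapping from an open subset of $\mathbb R^m\times\mathbb R^N$ to a Euclidean space, $1\le s\le\infty$. The number of equations is arbitrary. We write $\pi(u,z)=u$.

DEFINITION 3. *Let $r\le s$. A compact set $K\subset F^{-1}(0)$ is $r$-solvable if the following holds for every integer $l\le r$. For each $(u_0,z_0)\in K$ there is a polynomial mapping $\xi:\mathbb R^m\to\mathbb R^N$ of degree at most $l$, with coefficients bounded independently of $(u_0,z_0)$, such that*

$$\xi(u_0)=z_0,\qquad F(u,\xi(u))=o(\|u-u_0\|^l). \tag{8}$$

By Remark 2, the estimate (8) is automatically uniform.

The following rough composition lemma allows us to eliminate a variable without losing derivatives.

LEMMA 2. *Let $1\le j\le s<\infty$, and let Ψ be of class $C^{s-j+1}$ near a compact set $K'$. Suppose that all derivatives of $F$ of order less than $j$ vanish on $\Psi(K')$. Then there is a $C^s$ mapping $H$ with*
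$$F(\Psi(w))-H(w)=o(\|w-w_0\|^s)\quad\text{uniformly in }w_0\in K'.$$

*Proof.* Let $T$ be the Taylor polynomial of Ψ at $w_0$ of degree $s-j+1$, and put $t=\|w-w_0\|$. On the segment joining $\Psi(w)$ and $T(w)$ we have $DF=O(t^{j-1})$. Thus, uniformly,
$$F(\Psi(w))-F(T(w))=O(t^{j-1})\,o(t^{s-j+1})=o(t^s).$$
Now apply Remark 2 to $F\circ T$, and Lemma 1 to each component of $F\circ\Psi$. ∎

LEMMA 3. *Let $d\ge1$ be an integer and let $1\le r\le s-d+1$. Put $\kappa=m-1+d/(s-r+1)$, or $\kappa=m-1$ if $s=\infty$. Let $Z\subset F^{-1}(0)$ be a countable union of compact sets on which $\dim\ker D_zF\le d$. Then there is a κ-thin set $E$ such that countably many $r$-solvable subsets of $Z$ cover $Z\setminus\pi^{-1}(E)$.*

*Proof.* We use induction on $N\ge0$, with $m,d,r,s$ fixed. The conclusion is preserved under countable unions, so we may split $Z$ into countably many compact sets.

The points of $Z$ where all derivatives of $F$ of order at most $r$ vanish form a relatively closed set. Its compact subsets are $r$-solvable, with $\xi\equiv z_0$.

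At any other point of $Z$, the first nonzero derivative of $F$ has a finite order $j$ with $1\le j\le r$. Fix $j$, and let $\mathcal G$ be the finite family of scalar partial derivatives of $F$ of order $j-1$. These functions are of class $C^{s-j+1}$ and vanish at the points in question. Those points form a countable union of nonempty compact sets $K$, each of one of the following two types.

(i) *We have $\nabla_zG=0$ on $K$ for all $G\in\mathcal G$, and one $G\in\mathcal G$ satisfies $\nabla_uG\ne0$ throughout $K$.*

In this case $D_zF=0$ on $K$, whether $j=1$ or $j>1$. Hence $N\le d$. The set $K$ lies in $S=\{G=0,\ \nabla G\ne0\}$, a $C^{s-j+1}$ manifold of dimension $m+N-1$. At points of $K$, the tangent space of $S$ is $(\nabla_uG)^\perp\times\mathbb R^N$, so $\pi|_S$ has rank $m-1$ there.

If $N=0$, then $\pi(K)$ lies in a $C^1$ hypersurface and is κ-thin. If $N\ge1$, Proposition 1, applied in charts, gives
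$$\mathcal H^{m-1+N/q}(\pi(K))=0\quad\text{for every positive integer }q\le s-j+1.$$
Since $N\le d$ and $j\le r$, the set $\pi(K)$ is again κ-thin. We put it into $E$. This also settles the base case $N=0$, where only type (i) occurs.

(ii) *For some $G\in\mathcal G$, one partial derivative with respect to $z$, say $\partial G/\partial z_N$, is nonzero throughout $K$.*

After splitting $K$ further, the implicit function theorem gives $K=\Psi(K')$, where $K'$ is compact and
$$\Psi(u,z')=(u,z',\psi(u,z')),\qquad z'\in\mathbb R^{N-1},\quad\psi\in C^{s-j+1}.$$
Take $H$ from Lemma 2, or $H=F\circ\Psi$ if $s=\infty$. On $K'$ we have $H=0$ and $DH=D(F\circ\Psi)$. The differential of $z'\mapsto(z',\psi(u,z'))$ is injective, so $\dim\ker D_{z'}H\le d$ on $K'$. Thus the induction hypothesis applies to $H$ and $K'$.

Since Ψ preserves $u$, it remains to show that Ψ maps a subset of $K'$ that is $r$-solvable for $H$ to one that is $r$-solvable for $F$. Fix an integer $l$ with $1\le l\le r$. Let $\xi'$ satisfy (8) for $H$ at $(u_0,z_0')$, and put $t=\|u-u_0\|$. Then
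$$F(\Psi(u,\xi'(u)))=o(t^l).$$
Let $\xi_N$ be the Taylor polynomial of $\psi(u,\xi'(u))$ at $u_0$ of degree $l'=\min\{l,s-j+1\}$. Its coefficients are uniformly bounded. Within distance $O(t)$ of $\Psi(u_0,z_0')$ we have $DF=O(t^{j-1})$. Replacing $\psi(u,\xi'(u))$ by $\xi_N(u)$ therefore changes the value of $F$ by $o(t^{l'+j-1})$. Since $l'+j-1\ge l$, the mapping $\xi=(\xi',\xi_N)$ satisfies (8). ∎

When $s=\infty$ we may take $d=\max\{N,1\}$ and $r=\infty$, so the lemma then imposes no rank condition on $F$.

## 4. Piecewise smoothness of φ and η.

In this section, we first treat general parametric convex programs and then specialize to (1).

### 4.1. Parametric convex programs.

Let $U\subseteq\mathbb R^m$ be open, and let $h_0,\dots,h_\theta\in C^k(U\times\mathbb R^n)$ be convex in $x$. Define
$$V(u)=\inf\{h_0(u,x)\mid h_i(u,x)\le0,\ i=1,\dots,\theta\},\qquad L(u,x,\lambda)=h_0(u,x)+\sum_{i=1}^\theta\lambda_ih_i(u,x).$$

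PROPOSITION 2. *Let $d\ge1$ be an integer and let $1\le r\le k-d$. Suppose that*

(a) *for every compact $C\subset U$ there is $R$ such that each $u\in C$ has a KKT pair $(x,\lambda)$ of norm at most $R$;*

(b) *at every KKT pair, the subspace*
$$\{\zeta:\nabla_x^2h_0\,\zeta=0,\ \nabla_xh_i^T\zeta=0\text{ for all active }i\}$$
*has dimension at most $d$.*

*Then $V$ is countably piecewise $C^r$ outside a κ-thin set, where*

$$\kappa=m-1+\frac d{k-r}\quad(k<\infty),\qquad\kappa=m-1\quad(k=\infty). \tag{9}$$

*Proof.* For $I\subseteq J\subseteq\{1,\dots,\theta\}$, set $z=(x,\lambda_I)$ and $\lambda_i=0$ for $i\notin I$. Define the $C^{k-1}$ mapping
$$F_{IJ}(u,z)=\big(\nabla_xL(u,x,\lambda),\ (h_i(u,x))_{i\in J}\big).$$
Let $Z_{IJ}$ consist of those zeros of $F_{IJ}$ at which $\lambda_i>0$ for $i\in I$, $h_i<0$ for $i\notin J$, and the vectors $\{\nabla_xh_i\}_{i\in I}$ are linearly independent. This set is locally closed, hence a countable union of compact sets. By (a) and Carathéodory's theorem for cones, the sets $\pi(Z_{IJ})$ cover $U$.

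Let $(\zeta,\mu)\in\ker D_zF_{IJ}$ at a point of $Z_{IJ}$. Then
$$\nabla_x^2L\,\zeta+\sum_{i\in I}\mu_i\nabla_xh_i=0,\qquad\nabla_xh_i^T\zeta=0\quad(i\in J).$$
Multiplying the first equation by $\zeta^T$ gives $\zeta^T\nabla^2_xL\,\zeta=0$. All the Hessians are positive semidefinite, so $\nabla_x^2L\,\zeta=\nabla_x^2h_0\,\zeta=0$. Linear independence then gives $\mu=0$. By (b), the kernel has dimension at most $d$.

Lemma 3 thus applies with $s=k-1$. It suffices to show that $\pi(K)$ is a $C^r$ piece of $V$ whenever $K\subset Z_{IJ}$ is $r$-solvable.

Fix an integer $l\le r$. Let $(\hat x(u),\hat\lambda_I(u))$ be the polynomial in (8) for $(u_0,z_0)\in K$, and put $t=\|u-u_0\|$. Since $K$ is compact and the coefficients are bounded, there is a ball about $u_0$, of uniform radius, on which
$$\hat\lambda(u)\ge0,\qquad h_i(u,\hat x(u))<0\quad(i\notin J).$$
For $u$ in this ball, take an exact KKT pair $(x,\lambda)$, bounded as in (a). Feasibility of $x$, convexity, and (8) give
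$$V(u)\ge L(u,x,\hat\lambda)\ge L(u,\hat x,\hat\lambda)+\nabla_xL(u,\hat x,\hat\lambda)^T(x-\hat x)=h_0(u,\hat x)+o(t^l).$$
Since $x$ minimizes $L(u,\cdot,\lambda)$, we also have
$$V(u)\le L(u,\hat x,\lambda)\le h_0(u,\hat x)+\sum_{i\in J}\lambda_i|h_i(u,\hat x)|=h_0(u,\hat x)+o(t^l).$$
Both estimates are uniform, and neither requires $(x,\lambda)$ to be close to $(\hat x,\hat\lambda)$. Hence $V(u)=h_0(u,\hat x(u))+o(t^l)$ uniformly. Remark 2 and Lemma 1 finish the proof. ∎

*Remark* 3. For $k=\infty$, condition (b) can be ignored, since it holds with $d=n$. In this case the result extends to a constraint $h(u,x)\in\mathcal K$, where $h$ is $C^\infty$ and $\mathcal K$ is a closed convex semialgebraic cone, such as the semidefinite cone. Assume (a), and assume that $L=h_0+\lambda^Th$ is convex in $x$ for every λ in the polar cone $\mathcal K^\circ$.

Indeed, the semialgebraic set $\{(y,\lambda)\in\mathcal K\times\mathcal K^\circ:\lambda^Ty=0\}$ is a finite union of smooth manifolds. It is therefore a countable union of images of open sets under smooth mappings $\zeta\mapsto(y(\zeta),\lambda(\zeta))$. Apply Lemma 3 to
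$$F(u,x,\zeta)=\big(\nabla_xL(u,x,\lambda(\zeta)),\ h(u,x)-y(\zeta)\big).$$
The two estimates for $V$ remain valid, because $\hat\lambda\in\mathcal K^\circ$, $\hat\lambda^T\hat y=0$, and $\lambda^T\hat y\le0$.

### 4.2. The dual function and its regularization.

We next verify condition (a) for the programs associated with (1).

LEMMA 4. *Suppose that Assumptions 1 and 2 hold. For $(w,b)$ in a bounded subset of the graph of $\partial\varphi$, there are uniformly bounded $x\in\mathcal F$ and $\lambda\ge0$ with*
$$Ax-a=b,\qquad\nabla f(x)+\sum_i\lambda_i\nabla f_i(x)=A^Tw,\qquad\lambda_if_i(x)=0\quad\forall\,i.$$

*Proof.* Let $x$ attain $f_{\rm val}(b)$. Since $w\in\partial f_{\rm val}(b)$, the point $x$ minimizes $f-w^TA(\cdot)$ over $\mathcal F$. Comparison with $x^\circ$ bounds $f(x)$ from above, so $x$ lies in a fixed set of the form (4).

Multipliers exist by Assumption 1 and [15, Theorem 28.2]. They satisfy
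$$f(x)-w^TAx\le f(x^\circ)-w^TAx^\circ+\sum_i\lambda_if_i(x^\circ).$$
This bounds the multipliers of the nonaffine constraints. The sum of the terms $\lambda_i\nabla f_i$ over the affine constraints is then bounded as well. By Carathéodory's theorem, it can be rewritten as a nonnegative combination of linearly independent gradients of active affine constraints. There are only finitely many such families, so the new coefficients are bounded. ∎

We can now state the main result.

PROPOSITION 3. *Suppose that the data of (1) are convex and $C^k$ and that Assumptions 1 and 2 hold. Consider η on $\mathbb R^m$, and φ and $f_{\rm val}$ on the interiors of their domains.*

(i) *If $k=\infty$, each of these functions is countably piecewise $C^\infty$ outside a set of Hausdorff dimension at most $m-1$, and each is $C^\infty$ on a dense open subset.*

(ii) *Let $d\ge1$ be an integer with $\dim(\ker A\cap\ker\nabla^2f(x))\le d$ for all $x\in\mathcal F$; one may always take $d=n-m$. If $1\le r\le k-d$, then η and $f_{\rm val}$ are countably piecewise $C^r$ outside κ-thin sets, with κ as in (9), and are $C^r$ on dense open subsets. The same holds for φ with $d=n$.*

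*Proof.* We apply Proposition 2 three times.

For $-\eta$, use (5). Lemma 4 with $(w,b)=(p(v),g(v))$ gives (a). The Hessian of the objective is $\nabla^2f+A^TM^{-1}A$, whose kernel is $\ker A\cap\ker\nabla^2f$. This gives (b).

For $f_{\rm val}$, write $Ax-a=b$ as two systems of inequalities. They are always active, which gives (b). The subdifferential $\partial f_{\rm val}$ is nonempty and locally bounded in the interior of the domain, so Lemma 4 gives (a).

For $-\varphi$, use (2), the corresponding properties of $\partial\varphi$, and $d=n$.

Together with Remark 1, this proves (ii). Part (i) is the case $k=r=\infty$. ∎

*Remark* 4. The dimension $m-1$ in (i) cannot be lowered. A linear program with $f_{\rm val}(b)=|b_1|$ and $M=I$ has
$$\eta(v)=\tfrac12\max\{|v_1|-1,0\}^2+\tfrac12\sum_{i\ge2}v_i^2,$$
which has no second-order Taylor expansion where $|v_1|=1$.

### 4.3. Consequences.

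Let $\eta_b$ and $g_b$ denote η and $g$ when $a$ is replaced by $a+b$.

PROPOSITION 4. *Suppose that $k=\infty$ and that Assumptions 1 and 2 hold. Let $U=\operatorname{int}\operatorname{dom}f_{\rm val}$.*

(i) *For $b$ in a dense open subset of $U$, the function $\eta_b$ has a unique minimizer, near which it is $C^\infty$ with positive definite Hessian.*

(ii) *For every $b\in U$ outside a set of Hausdorff dimension at most $m-1$, the function $\eta_b$ has a unique minimizer $\bar v$, and there is a positive definite matrix $B$ with*

$$g_b(v)=B(v-\bar v)+O(\|v-\bar v\|^2). \tag{10}$$

*For these $b$, Steffensen's method $v^+=v-S(v)^{-1}g_b(v)$ converges locally Q-quadratically to $\bar v$. Here the $i$th column of $S(v)$ is $[g_b(v+\tau e_i)-g_b(v)]/\tau$, with $\tau=\|g_b(v)\|$.*

*Proof.* By (6), $y=g_b(v)$ if and only if $v\in\partial f_{\rm val}(b+y)+M^{-1}y$. If $f_{\rm val}$ is $C^\infty$ near $b$, the inverse function theorem gives (i).

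For (ii), let $b$ lie in a $C^\infty$ piece of $f_{\rm val}$, so that $f_{\rm val}(b+y)=W(b+y)+O(\|y\|^4)$ with $W$ smooth. Then $\partial f_{\rm val}(b)=\{\nabla W(b)\}$, so $\bar v=\nabla W(b)$ is the only zero of $g_b$. Convexity gives $\nabla^2W(b)\succeq0$.

For small $y\neq0$, $w\in\partial f_{\rm val}(b+y)$, and any unit vector $e$,
$$w^Te\le\frac{f_{\rm val}(b+y+\|y\|^2e)-f_{\rm val}(b+y)}{\|y\|^2}=\nabla W(b+y)^Te+O(\|y\|^2).$$
Hence $w=\bar v+\nabla^2W(b)y+O(\|y\|^2)$. Since $g_b$ is Lipschitz, (10) follows with $B=(\nabla^2W(b)+M^{-1})^{-1}$.

By (10), τ is comparable to $\|v-\bar v\|$ and $S(v)=B+O(\|v-\bar v\|)$. Therefore $v^+-\bar v=O(\|v-\bar v\|^2)$. ∎

The first part of the next result concerns the projection studied in [11, section 5.2]. The second covers shadows and Minkowski sums.

PROPOSITION 5. (i) *If $k=\infty$, Assumptions 1 and 2 hold, and φ is finite everywhere, then the metric projection Π onto $\operatorname{epi}\varphi$ is $C^\infty$ on a dense open subset of $\mathbb R^{m+1}$.*

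(ii) *Let $\mathcal C\subset\mathbb R^{m+1}$ be the image, under a linear surjection, of a finite product of convex bodies with $C^\infty$ boundaries. Then a relatively open dense subset of the boundary of $\mathcal C$ is a $C^\infty$ hypersurface.*

*Proof.* (i) The mapping
$$\Theta(v,\tau)=\big(p(v),\varphi(p(v))\big)+\tau\,(g(v),-1),\qquad\tau>0,$$
is a continuous bijection onto the complement of $\operatorname{epi}\varphi$, and its first summand equals $\Pi(\Theta(v,\tau))$. Since Π is Lipschitz, $\Theta^{-1}$ is locally Lipschitz. Moreover, $\varphi(p(v))=\eta(v)-\frac12\|g(v)\|^2_{M^{-1}}$. Wherever η is $C^\infty$, the mapping Θ is therefore $C^\infty$ with nonsingular Jacobian, and Π is $C^\infty$ near its image. In the interior of the epigraph, Π is the identity.

(ii) Translate each body so that it contains the origin in its interior, and let γ be its gauge. Take a smooth convex nondecreasing χ that vanishes near 0 and has $\chi(1)=1$. The body is then defined by the $C^\infty$ convex inequality $\chi\circ\gamma-1\le0$, which satisfies Assumption 1.

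Given a boundary point of $\mathcal C$, choose coordinates whose last axis points from it into the interior, and write the surjection as $x\mapsto(Ax,c^Tx)$. Near that point, the boundary is the graph of $f_{\rm val}$, for $f(x)=c^Tx$ and $a=0$, over an open subset of its domain. The feasible set is compact, so Proposition 3 applies. ∎

## 5. Singular sets and the role of the assumptions.

In this section, $x=(y,z)$, $Ax=y$, and $a=0$. The matrix $M$ is arbitrary but fixed.

### 5.1. The possible singular sets.

Under the hypotheses of Proposition 3(i), the singular set of η is closed and nowhere dense. There is no further restriction. The construction below spreads a discontinuity of the second derivative, of the kind found by Kiselman [9], over a prescribed set.

PROPOSITION 6. *For every closed nowhere dense set $K\subset\mathbb R^m$ there is a coercive convex $f\in C^\infty(\mathbb R^{2m})$ such that, with $\mathcal F=\mathbb R^{2m}$, the function η is $C^\infty$ on $\mathbb R^m\setminus K$ and $g$ is semismooth at no point of $K$.*

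*Proof.* We may assume $K\ne\emptyset$. Put $B=(I+M^{-1})^{-1}$ and $K_0=BK$. Let $y_i$ be the centers of the Whitney cubes of $\mathbb R^m\setminus K_0$. Their set of accumulation points is exactly $K_0$. Let $\chi_i$ be a smooth function supported in the interior of the $i$th cube and equal to 1 near $y_i$. Choose $c_i>0$ so small that
$$\beta(y)=\sum_ic_i\chi_i(y)(y-y_i)$$
converges uniformly with all its derivatives. Let σ be a smooth bounded function with bounded derivatives whose zero set is the closed set $K_0\cup\{y_i:i\ge1\}$. Define
$$\rho=\|D\beta\|_F^2+\sigma^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Then $\rho>0$ off $K_0$, $\rho(y_i)=mc_i^2$, and $\|D\beta\|+\|\nabla\rho\|\le C\sqrt\rho$.

Let $e(z)$ be smooth, convex, and coercive, vanishing for $\|z\|\le1$ and having positive definite Hessian for $\|z\|>1$. Let $\omega(z)$ be smooth, equal to 1 for $\|z\|\le2$ and to 0 for $\|z\|\ge3$. For small $\epsilon\in(0,1)$, set
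$$f(y,z)=\tfrac12\|y\|^2+e(z)+\epsilon\,\omega(z)\Big[\beta(y)^Tz+\tfrac12\rho(y)\|z\|^2\Big].$$
For $\|z\|\le2$, the Hessian form in a direction $(\xi,\zeta)$ is at least
$$(1-C\epsilon)\|\xi\|^2-C\epsilon\sqrt\rho\,\|\xi\|\|\zeta\|+\epsilon\rho\|\zeta\|^2\ \ge\ \tfrac12\|\xi\|^2+\tfrac12\epsilon\rho\|\zeta\|^2 .$$
For $2\le\|z\|\le3$, the Hessian is an $O(\epsilon)$ perturbation of a uniformly positive definite matrix. For $\|z\|>3$, the perturbation vanishes. Thus $f$ is convex and coercive, and $\nabla^2f\succ0$ whenever $y\notin K_0$.

The convex function $f_{\rm val}(y)=\min_zf(y,z)$ is differentiable, with gradient $\nabla_yf(y,z)$ at any minimizer $z$. By the implicit function theorem, it is $C^\infty$ off $K_0$. For $y\in K_0\cup\{y_i:i\ge1\}$ we have $\beta(y)=0$, so $z=0$ is a minimizer and $\nabla f_{\rm val}(y)=y$. The Schur complement formula gives
$$\nabla^2f_{\rm val}(y_i)=I-\frac{(\epsilon c_i)^2}{\epsilon mc_i^2}I=\Big(1-\frac\epsilon m\Big)I.$$

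By (6), $g$ is the inverse of $y\mapsto\nabla f_{\rm val}(y)+M^{-1}y$. Hence $g$ maps $K$ onto $K_0$ and is $C^\infty$ off $K$. For $\bar v\in K$ and $v_i=B^{-1}y_i$,
$$g(v_i)-g(\bar v)=B(v_i-\bar v),\qquad\nabla g(v_i)=B':=\big((1-\epsilon/m)I+M^{-1}\big)^{-1}.$$
A subsequence of $\{v_i\}$ tends to $\bar v$, and $B'-B\succ0$. So (7) fails at $\bar v$. ∎

*Remark* 5. The complement of $K$ may have arbitrarily small measure. Since $g_b(v)=g(v+M^{-1}b)-b$, the mapping $g_b$ fails to be semismooth at its zero for every $b\in K_0$. Thus semismoothness at the dual solution can fail for a set of right-hand sides of positive measure, although Proposition 4(ii) applies to almost all of them.

### 5.2. Twice continuously differentiable data.

One cannot in general take $r=k$ in Proposition 3. For $C^2$ data, the class considered in [11], even a single point of semismoothness may be missing. The proof uses corrugations of the kind introduced by Kuiper [10].

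PROPOSITION 7. *There is a coercive convex $f\in C^2(\mathbb R^3)$ such that, with $m=1$ and $\mathcal F=\mathbb R^3$, the gradient $g$ is nowhere semismooth.*

*Proof.* Write $x=(y,z)\in\mathbb R\times\mathbb C$. Put $\delta_j=\delta/\sqrt{j+1}$, where $\delta\in(0,1/4)$ is a small absolute constant, and define
$$\varrho_j=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\delta_j\cos t}\,dt,\qquad\gamma_j(t)=\int_0^t\big(\varrho_j^{-1}e^{\mathrm i\delta_j\cos t'}-1\big)\,dt'.$$
The number $\varrho_j=1-\delta_j^2/4+O(\delta_j^4)$ is real, so $\prod_j\varrho_j=0$. The function $\gamma_j$ is $2\pi$-periodic and satisfies $|1+\gamma_j'|=1/\varrho_j$. Its $C^2$ norm is $O(\delta_j)$, and we may assume $|\gamma_j|\le1/2$.

(i) *Construction.* Start with $q_0=0$ and $z_0(y)=y$. Writing $s_j=q_j''$, define
$$q_{j+1}=q_j-N_j^{-2}\delta_j(1-s_j^2)\cos N_jy,\qquad z_{j+1}=z_j+N_j^{-1}z_j'\,\gamma_j(N_jy).$$
The positive integers $N_j$ are chosen successively, and each requirement below holds for all sufficiently large $N_j$. Constants in $O(1/N_j)$ may depend on the earlier choices. The functions $q_j$ and $z_j-y$ are smooth and $2\pi$-periodic, so the estimates are uniform in $y$. We have

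$$s_{j+1}=s_j+\delta_j(1-s_j^2)\cos N_jy+O(1/N_j),\qquad|z'_{j+1}|=|z_j'|/\varrho_j+O(1/N_j). \tag{11}$$

The maps $s\mapsto s\pm\delta_j(1-s^2)$ preserve $(-1,1)$, so we can keep $\max|s_j|<1$. We can also arrange that $\Lambda_j:=\min|z_j'|$ satisfies $\Lambda_{j+1}\ge\varrho_j^{-1/2}\Lambda_j$. Then $\Lambda_j$ increases to infinity.

Fix a smooth function χ on $\mathbb C$, equal to 1 on $\{|\zeta|\le1\}$ and supported in $\{|\zeta|<2\}$. Put
$$\phi_j(y,z)=y^2+q_j(y)+\frac{2-s_j(y)}2\left|\frac{z-z_j(y)}{z_j'(y)}\right|^2,$$
$$G_0=\phi_0,\qquad G_{j+1}=G_j+\chi\Big(N_j\frac{z-z_j}{z_j'}\Big)(\phi_{j+1}-\phi_j).$$
The $j$th modification is supported in the tube $T_j=\{N_j|z-z_j|\le2|z_j'|\}$.

Inductively, $G_j=\phi_j$ on a neighborhood of the graph of $z_j$. We take $N_j$ so large that $T_j$ lies in this neighborhood and, for $j\ge1$, in $T_{j-1}$. Since $|\gamma_j|\le1/2$, the cutoff equals 1 near the graph of $z_{j+1}$. Hence $G_{j+1}=\phi_{j+1}$ there, and the induction continues.

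(ii) *Convexity and convergence.* Fix $y_0$ and introduce affine coordinates $(\tau,\zeta)$ by
$$y=y_0+\tau/N_j,\qquad z=z_j(y_0)+z_j'(y_0)(\tau+\zeta)/N_j.$$
Write $s=s_j(y_0)$, $t=N_jy_0+\tau$, and $c=\delta_j(1-s^2)\cos t$. Up to errors that are $O(1/N_j)$ in the $C^2$ norm on bounded sets of $(\tau,\zeta)$, we have
$$N_j\frac{z-z_j}{z_j'}=\zeta,\qquad s_{j+1}=s+c,\qquad\Big|\frac{z_j'}{z_{j+1}'}\Big|^2=\varrho_j^2.$$
With the same type of error,
$$N_j^2(G_{j+1}-G_j)=\chi(\zeta)\Big[-c+\tfrac12\varrho_j^2(2-s-c)|\zeta-\gamma_j(t)|^2-\tfrac12(2-s)|\zeta|^2\Big].$$
The right-hand side has $C^2$ norm at most an absolute constant times $\delta_j$. The Hessian of $N_j^2\phi_j$ in these coordinates is $\operatorname{diag}(2+s,2-s,2-s)+O(1/N_j)$.

Return to the original coordinates. At any point of $T_j$ and for any $(\alpha,\beta)\in\mathbb R\times\mathbb C$, we obtain

$$\Big|\nabla^2G_{j+1}[(\alpha,\beta)]-(2+s_j)\alpha^2-(2-s_j)|\beta/z_j'-\alpha|^2\Big|\le C\delta_j\big(\alpha^2+|\beta/z_j'-\alpha|^2\big), \tag{12}$$

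where the brackets denote the quadratic form and $C$ is absolute. Choose δ with $C\delta\le1$. Since $G_0=y^2+|z-y|^2$ is convex and $|s_j|<1$, every $G_j$ is convex.

By (12), $\nabla^2G_{j+1}=\operatorname{diag}(4,0,0)+O(\delta_j+1/\Lambda_j)$ on $T_j$, with an absolute constant. The tubes are nested and $\delta_j+1/\Lambda_j$ decreases to zero. So the same estimate holds on $T_j$ for every $G_l$ with $l>j$, while $G_l=G_j$ outside $T_j$. The Hessians therefore form a uniformly Cauchy sequence.

All $G_j$ agree outside the tube $T_0$, which has bounded width. Hence they converge uniformly, with their first and second derivatives, to a convex $C^2$ function $f$. It is coercive because $f-G_0$ is bounded. The point $z_j(y)$ is critical for the convex function $G_j(y,\cdot)$, so $\min_zG_j(y,z)=y^2+q_j(y)$. Consequently
$$f_{\rm val}(y)=y^2+q(y),\qquad q=\lim_jq_j.$$

(iii) *Oscillation.* We impose two further requirements on $N_j$. For a compact interval $Y$, put $\mu_j=\max_Ys_j$. First, we require that
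$$\mu_{j+1}\ge\mu_j+\tfrac12\delta_j(1-\mu_j^2)$$
for every $Y$ of length at least $1/(j+1)$, and likewise with $-s_j$ in place of $s_j$. This follows from (11) for large $N_j$: within distance $2\pi/N_j$ of any point of $Y$ there are points of $Y$ where the cosine equals $1$ and $-1$, and $1-\max s_j^2>0$. Since $\sum\delta_j=\infty$, we get $\max_Ys_j\to1$ and $\min_Ys_j\to-1$ for every nondegenerate $Y$.

Second, choose $\ell_j\in(0,1/(j+1))$ so that $s_j$ varies by at most $1/(j+1)$ on intervals of length $\ell_j$. We require that
$$|q'_{j+1}-q_j'|\le2^{-j}\min_{i\le j}\ell_i.$$
Then $q'$ is 1-Lipschitz and $|q'-q_j'|\le2^{1-j}\ell_j$. Hence
$$\left|\frac{q'(y+\ell_j)-q'(y)}{\ell_j}-s_j(y)\right|\le\frac1{j+1}+2^{2-j}.$$
It follows that, on every interval, $f_{\rm val}''$ has essential supremum 3 and essential infimum 1.

By (6), $g$ is the inverse of the bi-Lipschitz function $f'_{\rm val}(y)+y/M$. On every interval, $g'$ thus takes values arbitrarily close to both $(3+1/M)^{-1}$ and $(1+1/M)^{-1}$. But semismoothness at $\bar v$ would, by (7), force $g'(v)$ to converge as $v\downarrow\bar v$. ∎

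### 5.3. Convexity and Slater's condition.

Neither of these hypotheses can be omitted from Proposition 3(i).

*Example* 1 (a nonconvex objective). Enumerate the rationals as $\{t_i\}$. Choose disjoint open intervals $Y_i\subset(0,1)$ ordered in the same way as the $t_i$, for instance the gaps of the Cantor set. Let $\sigma_i$ be smooth and nondecreasing, equal to 0 to the left of $Y_i$ and to 1 to its right. With $\omega(t)=t^3/(1+t^4)$, put
$$f(y,z)=\tfrac12y^2-\sum_ic_i\,\omega(y-t_i)\,\sigma_i(z),\qquad\mathcal F=\mathbb R\times[0,1].$$
If the $c_i>0$ decrease fast enough, then $f\in C^\infty$. Assumptions 1 and 2 hold.

At $z=\sup\bigcup_{t_i<y}Y_i$, we have $\sigma_i(z)=1$ for $t_i<y$ and $\sigma_i(z)=0$ otherwise. This point maximizes all terms of the sum simultaneously, so
$$f_{\rm val}(y)=\tfrac12y^2-\sum_ic_i\max\{\omega(y-t_i),0\}.$$
For small $\sum c_i$, this function is $C^2$ and strongly convex. Hence there is no duality gap, and (6) remains valid. However, the one-sided derivatives of $f_{\rm val}''$ at $t_i$ differ by $6c_i$. Thus η is $C^3$ on no interval.

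*Example* 2 (failure of Slater's condition). Let $V$ be the optimal value function in Proposition 7. Write $\operatorname{epi}V=\bigcap_i\{\ell_i\le0\}$ with countably many affine functions $\ell_i$. Let $\chi\ge0$ be smooth and convex, vanishing exactly on $(-\infty,0]$. For rapidly decreasing $c_i>0$, the function $f_1=\sum_ic_i\,\chi\circ\ell_i$ is convex and $C^\infty$, and $\{f_1\le0\}=\operatorname{epi}V$.

With $f(y,z)=z$, Assumption 2 holds and $f_{\rm val}=V$. So $g$ is nowhere semismooth, although all the data are convex and $C^\infty$.

## 6. Conclusion.

For a $C^\infty$ convex program that satisfies Slater's condition and has a nonempty bounded solution set, a countable form of piecewise smoothness always holds. The regularized dual function has $C^\infty$ pieces covering everything outside a set of dimension at most $m-1$. Its singular set is closed and nowhere dense, and it can be any such set. The conclusion can fail without convexity or without Slater's condition.

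For finite $k>n-m$, we have bounded the loss of derivatives of η by $n-m$, and Proposition 7 shows that a loss occurs for some $C^2$ data. We have not shown that the bound $n-m$ is optimal. It enters only through Sard's theorem in case (i) of Lemma 3, where convexity is not used. It would be interesting to know whether convexity gives a bound independent of the dimensions.
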